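# Classification of functional fragments under arbitrary missingness: a sine law for domain selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study classification of a Gaussian random function into one of two groups when the training curves are observed on sets that depend on the curves in an arbitrary, unknown way. The means and the covariance are then not identifiable. We show that perfect classification can nevertheless be learned, and we determine the exact cost of the unknown mechanism. If the groups are at Mahalanobis distance $\Delta$ on a domain covered by a fraction $p$ of the training curves, the best error exponent that can be guaranteed is $\sin^2(\pi p/2)\Delta^2/8$. The ridge classifier trained on complete cases guarantees the exponent $p^2\Delta^2/8$. Under dropout, no method has a better worst-case exponent than classification on the single interval that maximizes $\sin(\pi p/2)\Delta$, and an arbitrarily small error can be guaranteed if and only if $p\Delta$ is unbounded over the intervals.

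**Key words and phrases:** Domain selection; functional data; informative dropout; minimax error exponent; missing not at random; perfect classification; ridge method.

## 1 Introduction

We study two-group classification of curves from a training sample of fragments. Delaigle and Hall (2012) discovered that linear classifiers of functional data can have vanishing error. Berrendero et al. (2018) traced this perfect classification phenomenon to the mutual singularity of Gaussian measures, and Delaigle and Hall (2013) considered it for censored curves. Kraus and Stefanucci (2019) proved that conjugate gradient, principal component and ridge classifiers trained on fragments attain the optimal error in the limit. They also observed that a larger domain separates the groups better but is covered by fewer curves, and proposed to settle this conflict by cross-validation.

Their theory requires the observation sets to be independent of the curves. This is doubtful when patients leave a study because of their condition, or when the extent of a scan depends on what the scan shows. Specific departures from independence have been treated by Liebl and Rameseder (2019) and Aue et al. (2026). Here we make no assumption on the mechanism. It may depend on the unobserved values and on the group, and some kinds of curves may never be observed in full.

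In this generality the Gaussian parameters cannot be estimated consistently. Our main finding is that the damage to classification is limited and can be computed exactly. When a fraction $p$ of the curves cover a domain, the worst mechanism has the same effect on the error exponent as multiplying the Mahalanobis distance by $\sin(\pi p/2)$. An infinite distance therefore remains infinite. The upper bound holds for finite samples in infinite dimension, even if the fragments are chosen by an adversary who has seen all the training curves. A simple ridge classifier attains the factor $p$, which is at least $2/\pi$ times the optimal one.

This also solves the domain selection problem for dropout, in the minimax sense. For every continuous dropout distribution, the best exponent among all classifiers, linear or not, is obtained by selecting one interval and using only the curves that cover it. As a consequence we get a necessary and sufficient condition for near-perfect classification.

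## 2 Linear classification of selected populations

Curves are random elements of $L^2[0,1]$. In group $j=0,1$ they have the Gaussian distribution $P_j$ with mean $\mu_j$ and covariance operator $\mathscr R$. We put $\mu=\mu_1-\mu_0$. The misclassification probability of a classifier $C$ is
$$\operatorname{err}(C)=\tfrac12P_0\{C(X)=1\}+\tfrac12P_1\{C(X)=0\}.$$
A domain is a set $\mathcal I\subset[0,1]$ of positive Lebesgue measure. For $\alpha\ge0$ let
$$\Delta_\alpha(\mathcal I)=\sup_{\psi\in L^2(\mathcal I)}\frac{|\langle\mu,\psi\rangle|}{\langle\psi,(\mathscr R+\alpha)\psi\rangle^{1/2}},\qquad \Delta(\mathcal I)=\Delta_0(\mathcal I),$$
with $0/0=0$. Then $\Delta_\alpha(\mathcal I)\uparrow\Delta(\mathcal I)$ as $\alpha\downarrow0$. With known parameters the best error on $\mathcal I$ is $\bar\Phi\{\Delta(\mathcal I)/2\}$, where $\bar\Phi=1-\Phi$ (Berrendero et al., 2018). Its logarithm is asymptotic to $-\Delta(\mathcal I)^2/8$, and classification is perfect when $\Delta(\mathcal I)=\infty$.

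Suppose that a curve from group $j$ is retained with overall probability at least $p$, by an unknown rule. All that can be said of the distribution $Q_j$ of the retained curves is that $Q_j\le P_j/p$. We first examine this situation in finite dimension and with infinite training samples.

**Proposition 1.** *Let $P_j=N(\mu_j,\Sigma)$ be nonsingular on $\mathbb R^d$, $d\ge2$, with Mahalanobis distance $\Delta$, and let $Q_j\le P_j/p$ be probability measures. The linear discriminant rule built from the means of $Q_0,Q_1$ and the average of their covariance matrices has misclassification probability at most $11\exp(-p^2\Delta^2/8)$ under $P_0,P_1$.*

All proofs are given in Appendix A.

Selection can shift a mean, shrink one variance and inflate another. The proof shows that all these distortions are paid for from one entropy budget, $\log(1/p)$. For this reason the bound involves no logarithmic factor.

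To go beyond the factor $p$ we need to know how different two Gaussian explanations of the same retained data can be. For positive definite matrices let $\kappa(\Sigma,\Sigma')$ be the ratio of the largest to the smallest eigenvalue of $\Sigma^{-1}\Sigma'$.

**Proposition 2.** *If two nonsingular Gaussian distributions on $\mathbb R^d$, $d\ge2$, with covariance matrices $\Sigma,\Sigma'$ are both bounded below by the same measure of mass at least $p$, then $\kappa(\Sigma,\Sigma')\le\cot^4(\pi p/4)$.*

Thus the geometric mean of $\Sigma$ and $\Sigma'$ has condition number at most $\Lambda=\cot^2(\pi p/4)$ relative to each of them. By the Kantorovich inequality, used for misspecified discriminant analysis by Bickel and Levina (2004), the corresponding direction preserves at least the fraction
$$\frac{2\Lambda^{1/2}}{1+\Lambda}=\sin(\pi p/2)\tag{1}$$
of the distance under both explanations. The main difficulty is to retain this constant against all explanations at once. In infinite dimension they form a non-compact family.

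## 3 Empirical classifiers for informatively observed fragments

Let $X_{j1},\dots,X_{jn}$, $j=0,1$, be independent samples from $P_j$. The curve $X_{ji}$ is observed on a set $O_{ji}$. These sets may depend on all $2n$ curves and on each other. The curve to classify is a new draw from $P_0$ or $P_1$, observed on the domain in use, and the error of a trained classifier is computed conditionally on the training data.

Estimators based on pairwise complete observations can fail entirely in this setting. Let $X=\mu_j+B$, where $B$ is Brownian motion and $\mu_1=-\mu_0=1_{(1/2,1]}$, so that $\Delta([0,1])=\infty$. Observe every curve on $[0,1/2]$, and observe the rest with a probability depending on $B(1/2)$. This probability can be chosen so that, among the complete curves, $B(1/2)$ is uniform with variance $1/2$ and with mean $2$ in group 0 and $-2$ in group 1. The estimators of Kraus and Stefanucci (2019) then converge at rate $n^{-1/2}$ to the correct covariance and to the two means interchanged. Their ridge classifier becomes perfect for the wrong labels, and its error tends to one.

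We use complete cases instead. For a domain $\mathcal I$ let $J_j=\{i:\mathcal I\subset O_{ji}\}$ and $\hat p(\mathcal I)=\min_j|J_j|/n$. Let $\hat\mu_j$ and $\hat{\mathscr R}_j$ be the empirical mean and covariance, with divisor $|J_j|$, of the curves in $J_j$ restricted to $\mathcal I$. With $\hat\mu=\hat\mu_1-\hat\mu_0$, $\hat{\mathscr R}=(\hat{\mathscr R}_0+\hat{\mathscr R}_1)/2$ and $\alpha>0$, define
$$\hat\psi=(\hat{\mathscr R}+\alpha)^{-1}\hat\mu,\qquad \hat C_{\mathcal I}(X)=1_{\{\langle X-(\hat\mu_0+\hat\mu_1)/2,\,\hat\psi\rangle>0\}},\qquad\hat\Delta(\mathcal I)^2=\langle\hat\mu,\hat\psi\rangle .$$
The degrees of freedom are $\operatorname{df}(\alpha)=\operatorname{tr}\{\mathscr R(\mathscr R+\alpha)^{-1}\}$.

**Theorem 1.** *Let $p_*\in(0,1]$ and $\varepsilon\in(0,1/10]$. There is $c>0$, depending only on $p_*$ and $\varepsilon$, such that if $\operatorname{df}(\alpha)\le cn$, the following holds with probability at least $1-c^{-1}\mathrm e^{-cn}$. For all choices of the observation sets and all domains with $\hat p(\mathcal I)\ge p_*$,*
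$$\operatorname{err}(\hat C_{\mathcal I})\le11\exp\{-(1-\varepsilon)^2\hat p(\mathcal I)^2\Delta_\alpha(\mathcal I)^2/8\},\tag{2}$$
$$\operatorname{err}(\hat C_{\mathcal I})\le11\exp\{-\hat p(\mathcal I)^2\hat\Delta(\mathcal I)^2/32\}.\tag{3}$$

By dominated convergence, $\operatorname{df}(1/n)/n\to0$ for every $\mathscr R$, so $\alpha=1/n$ is always admissible for large $n$. If $\Delta(\mathcal I)=\infty$ and a non-vanishing fraction of each sample covers $\mathcal I$, the error then tends to zero whatever the mechanism. Bound (3) can be computed from the data.

The next result replaces $p$ by the optimal factor.

**Theorem 2.** *Let $p\in(0,1]$ and $\varepsilon\in(0,1)$. There are $c,K>0$, depending only on $p$ and $\varepsilon$, and for each $n$, $\alpha>0$ and $\mathcal I$ a classifier $\tilde C_{\mathcal I}$ computed from the complete cases on $\mathcal I$, with the following property. If $\operatorname{df}(\alpha)\le cn$, then with probability at least $1-c^{-1}\mathrm e^{-cn}$, for all choices of the observation sets with $\hat p(\mathcal I)\ge p$,*
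$$\operatorname{err}(\tilde C_{\mathcal I})\le K\exp\{-(1-\varepsilon)\sin^2(\pi p/2)\,\Delta_\alpha(\mathcal I)^2/8\}.\tag{4}$$

Theorem 4 below shows that $\sin(\pi p/2)$ cannot be increased for any $p$. The classifier $\tilde C_{\mathcal I}$ is piecewise linear, and the number of pieces is bounded in terms of $p$ and $\varepsilon$. It serves to identify the limit of what is possible and is not a practical algorithm. We do not know whether a linear classifier can satisfy (4). The constants $c$ and $K$ in both theorems come from compactness arguments and are not explicit.

These bounds allow the mechanism to change with $n$. If it is fixed and classification is perfect, even the factor $p$ disappears.

**Theorem 3.** *Within each group let the pairs $(X_{ji},O_{ji})$ be independent with a common distribution that does not depend on $n$, and let $P(\mathcal I\subset O_{j1})>0$. Suppose that $\Delta(\mathcal I)=\infty$, $\alpha_n\to0$ and $\operatorname{df}(\alpha_n)/n\to0$. Then*
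$$\operatorname{err}(\hat C_{\mathcal I})\le\bar\Phi\big[\{1-o_P(1)\}\Delta_{\alpha_n}(\mathcal I)/2\big].$$

We now relate these results to earlier work. Mojirsheibani et al. (2018) construct a consistent kernel classifier for fragments that are not missing at random. There the new curve passes through the same mechanism as the training curves, so the target depends only on observable distributions and no identification problem arises. We use the criterion of Kraus and Stefanucci (2019), the error in the populations $P_0$ and $P_1$.

For multivariate Gaussian data, Ma et al. (2024) and Verchand et al. (2026) obtain minimax rates of estimation under realizable contamination. In that model a positive share of the data is missing completely at random, which keeps the parameters identifiable. Our setting is the end point at which this share is zero. Sahoo et al. (2022) study learning from biased samples when the variation of the selection probability is bounded.

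Closest to Proposition 1 is the work of Daskalakis et al. (2018) on truncated Gaussian samples. They show that truncation to a set of probability $p$ distorts the first two moments by amounts bounded in terms of $p$, and that the parameters cannot be recovered if the set is unknown and arbitrary. The principle that selection causes only bounded distortion is thus known. To our knowledge, the sine law and the results on domains in the next section are new.

## 4 Domain selection

We consider dropout, that is, $O=[0,T]$, the pattern used in the domain selection experiments of Kraus and Stefanucci (2019). Let $p:[0,1]\to[0,1]$ be continuous and non-increasing with $p(0)=1$, and let $D:(0,1]\to[0,\infty]$ be any function. Denote by $\mathcal M(p,D)$ the class of all Gaussian models and dropout mechanisms, with independent and identically distributed pairs $(X,T)$ in each group, such that in both groups
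$$P(T\ge t)=p(t),\qquad\Delta([0,t])\ge D(t),\qquad 0<t\le1 .$$
The best limiting error that can be guaranteed for a completely observed new curve is
$$\mathcal E(p,D)=\inf_{(C_n)}\ \sup_{\mathcal M(p,D)}\ \limsup_{n\to\infty}\mathsf E\operatorname{err}(C_n).$$
The infimum is over all sequences of classifiers trained on the fragments. Put
$$\Gamma=\sup_{t:\,p(t)>0}\ \sin\{\pi p(t)/2\}\,D(t).$$

**Theorem 4.** *For all such $p$ and $D$,*
$$\frac1{300}\,\bar\Phi(\Gamma/2)\le\mathcal E(p,D)\le11\exp\{-\Gamma^2/(2\pi^2)\}.\tag{5}$$
*In particular, $\mathcal E(p,D)=0$ if and only if $\sup_{t:\,p(t)>0}p(t)D(t)=\infty$. If $\Gamma<\infty$, then*
$$\lim_{a\to\infty}a^{-2}\log\mathcal E(p,aD)=-\Gamma^2/8.\tag{6}$$
*Both upper bounds are approached by classifiers that use only the complete cases on one interval $[0,t]$.*

Hence neither reconstructing the missing parts nor combining several intervals can improve the worst-case exponent. Extending the domain pays exactly as long as $D$ grows faster, in relative terms, than $\sin(\pi p/2)$ falls. Taking $D(t)=0$ for $t<1$ shows that Theorem 2 is sharp.

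For an example, let $p(t)=(1-t)^r$ and $D(t)=(1-t)^{-b}$ with $r,b>0$. Complete curves are then perfectly classifiable. Under independent dropout the results of Kraus and Stefanucci (2019), applied on $[0,t]$ with $t$ near one, give an arbitrarily small error for all $r$ and $b$. Under arbitrary dropout this is possible if and only if $b>r$.

The least favourable models are simple. The curve consists of a random intercept and slope and a Brownian bridge, on a suitable time scale. The subject drops out at the last return of the curve to its initial value before an exponential time. The sine appears as the inverse of an arcsine law for this return.

The optimal interval in Theorem 4 depends on $D$. Without such knowledge, bound (3) suggests maximizing $\hat p(\mathcal I)\hat\Delta(\mathcal I)$. This rule needs no cross-validation and applies to any observation pattern.

**Proposition 3.** *Let $\hat{\mathcal I}$ maximize $\hat p(\mathcal I)\hat\Delta(\mathcal I)$ over a finite, possibly data-dependent, family $\mathcal D$ of domains with $\hat p(\mathcal I)\ge p_*$. On the event of Theorem 1,*
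$$\operatorname{err}(\hat C_{\hat{\mathcal I}})\le12\exp\left[-\max_{\mathcal I\in\mathcal D}\frac{\hat p(\mathcal I)^2\Delta_\alpha(\mathcal I)^2}{256\log\{\mathrm e/\hat p(\mathcal I)\}}\right].$$

The exponent loses a constant and a logarithmic factor, but there is no penalty for the number of candidates. With $\alpha=1/n$ the selected classifier is asymptotically perfect whenever $\mathcal D$ contains a fixed domain with $\Delta(\mathcal I)=\infty$. Our lower bound concerns nested observation sets, and we do not claim that a single domain is optimal for other patterns.

## A Proofs

We write $\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$ and $\phi$ for the standard normal density. The Kantorovich inequality is used in the following form. If a self-adjoint operator $\mathscr W$ has spectrum in $[l,L]\subset(0,\infty)$, then
$$\langle v,\mathscr Wv\rangle\ge\frac{2(lL)^{1/2}}{l+L}\,\|v\|\,\|\mathscr Wv\|.\tag{7}$$

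### A.1 Proof of Proposition 1

**Lemma 1.** *Let two groups in a Hilbert space be Gaussian with means $z_0,z_1$ and covariance at most the identity, and let $\Delta=\|z_1-z_0\|$. Let $\mathscr W$ be as in (7) and let $b_0,b_1$ be vectors. Put*
$$M=(\|b_0\|^2+\|b_1\|^2)/2,\qquad\hat\nu=z_1+b_1-z_0-b_0,\qquad\hat\Delta^2=\langle\hat\nu,\mathscr W^{-1}\hat\nu\rangle,$$
*and suppose that*
$$lL\exp(2-l-L-M)\ge p^2.\tag{8}$$
*Then the linear discriminant rule built from the means $z_j+b_j$ and the covariance $\mathscr W$ has error at most $11\exp(-x^2/8)$, both for $x=p\Delta$ and for $x=\mathrm e^{-1/2}p\hat\Delta$.*

*Proof.* Let $v=\mathscr W^{-1}\hat\nu$ and $w=\langle\hat\nu,v\rangle/\|v\|$, with $w=0$ if $\hat\nu=0$. The score has mean $\langle\hat\nu/2-b_1,v\rangle$ in group 1, mean $-\langle\hat\nu/2+b_0,v\rangle$ in group 0, and standard deviation at most $\|v\|$. Hence
$$\operatorname{err}\le\bar\Phi\{w/2-(2M)^{1/2}\}\tag{9}$$
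whenever the argument is positive.

Since $y^2\mathrm e^{2-y}\le4$ for $y>0$, (8) implies that the constant in (7) lies between $p\,\mathrm e^{M/2}$ and 1. Also $\|\hat\nu\|\ge\Delta-2M^{1/2}$. So (7) gives
$$w\ge x\mathrm e^{M/2}-2M^{1/2}$$
for $x=p\Delta$. The same holds for the second value of $x$, because $w\ge l^{1/2}\hat\Delta$, while (8) and $L\mathrm e^{1-L}\le1$ give $l\ge p^2\mathrm e^{M-1}$. Therefore
$$w/2-(2M)^{1/2}\ge x/2+xM/4-(1+\sqrt2)M^{1/2}\ge x/2-6/x .$$
If $x^2>12$, then (9) is at most $\frac12\exp(3-x^2/8)\le11\exp(-x^2/8)$. If $x^2\le12$, the asserted bound exceeds one. ∎

To prove the proposition, take $\Sigma=I$ by affine invariance. Let $Q_j$ have mean $\mu_j+b_j$ and covariance $\mathscr W_j$. The Kullback–Leibler divergence of $Q_j$ from $P_j$ is at most $\log(1/p)$. Gaussian distributions maximize entropy for given covariance, so
$$\|b_j\|^2+\operatorname{tr}\mathscr W_j-d-\log\det\mathscr W_j\le2\log(1/p).$$
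Average over $j$ and use the concavity of $\log\det$. The eigenvalues $\tau_i$ of $\mathscr W=(\mathscr W_0+\mathscr W_1)/2$ then satisfy
$$M+\sum_i(\tau_i-1-\log\tau_i)\le2\log(1/p).$$
All terms are non-negative. Keeping only the smallest eigenvalue $l$ and the largest $L$ gives (8), and Lemma 1 applies.

### A.2 Proof of Proposition 2

Let $f,f'$ be the centred Gaussian densities with covariances $\Sigma,\Sigma'$. The function
$$b\mapsto\int\min\{f(x-b),f'(x)\}\,dx$$
is even. It is also log-concave, because marginals of log-concave functions are log-concave (Prékopa, 1973). It is therefore largest at zero, and $p\le\int\min(f,f')$.

Choose coordinates with $\Sigma=I$ and $\Sigma'=\operatorname{diag}(\tau_1,\dots,\tau_d)$, $\tau_1\le\dots\le\tau_d$, so that $\kappa=\tau_d/\tau_1$. For $E=\{|x_d|>\kappa^{1/4}|x_1|\}$, both $\int_Ef$ and $\int_{E^c}f'$ equal $(2/\pi)\arctan\kappa^{-1/4}$. Hence $p\le(4/\pi)\arctan\kappa^{-1/4}$.

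### A.3 Regular samples

For a covariance operator $R$ write $S=R+\alpha$ and $\|\psi\|_S^2=\langle\psi,S\psi\rangle$. Call a sample $x_1,\dots,x_n$ *$\eta$-regular for $(m,R)$* if
$$\Big|\frac1n\sum_i\mathrm e^{\mathrm i\langle x_i-m,\psi\rangle}-\mathrm e^{-\langle\psi,R\psi\rangle/2}\Big|\le\eta\quad\text{whenever }\|\psi\|_S\le1/\eta,$$
and
$$\frac1n\sum_i\langle x_i-m,\psi\rangle^2\le\langle\psi,R\psi\rangle+\eta\|\psi\|_S^2\quad\text{for all }\psi .$$
Regularity is preserved when the sample and the parameters are restricted to a domain, as one sees by taking $\psi$ supported there.

**Lemma 2.** *For every $\eta>0$ there is $c>0$ such that, if $\operatorname{df}(\alpha)\le cn$, both complete training samples are $\eta$-regular for their parameters $(\mu_j,\mathscr R)$ with probability at least $1-c^{-1}\mathrm e^{-cn}$.*

*Proof.* The vectors $Z_i=S^{-1/2}(X_{ji}-\mu_j)$ have covariance $\mathscr A=\mathscr RS^{-1}$, with norm at most one and trace $\operatorname{df}(\alpha)$. Consider the largest deviation, over $\|v\|\le1/\eta$, of the sample mean of $\cos\langle Z_i,v\rangle$ from its expectation. By symmetrization and contraction its mean is at most $4\eta^{-1}\{\operatorname{df}(\alpha)/n\}^{1/2}$. By the bounded differences inequality it exceeds its mean by $\eta/4$ with probability at most $\exp(-n\eta^2/32)$. The same holds for the sine, which gives the first condition.

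For the second, Koltchinskii and Lounici (2017) show that for $t\ge1$, with probability at least $1-\mathrm e^{-t}$,
$$\Big\|\frac1n\sum_iZ_i\otimes Z_i-\mathscr A\Big\|\le C_0\|\mathscr A\|\max\{(r/n)^{1/2},r/n,(t/n)^{1/2},t/n\},$$
where $r=\operatorname{tr}\mathscr A/\|\mathscr A\|$ and $C_0$ is absolute. Take $t=cn$ with $c$ small. If $cn<1$ and $c\le1/\mathrm e$, the lemma is vacuous. ∎

Given a sample and a subset $J$ of its indices, define the linear process
$$U(\psi)=\langle x_\iota,\psi\rangle+\alpha^{1/2}\xi(\psi).$$
Here $\iota$ is uniform on $\{1,\dots,n\}$ and $\xi$ is an independent isonormal Gaussian process. Let $Q$ be the restriction of the underlying probability to the event $\{\iota\in J\}$. It has mass $|J|/n$. The law of $U$ under $Q$ does not depend on the curves outside $J$.

**Lemma 3.** *Consider a sequence, indexed by $k$, of $\eta_k$-regular samples with $\eta_k\to0$. The domain, $n$, $\alpha$, $m$, $R$ and $J$ may all depend on $k$. Suppose that the $S$-Gram matrices of $\psi_{k1},\dots,\psi_{kd}$ converge to $\Sigma$ and that $b_k\to b$ in $\mathbb R^d$. Let $V_k$ have components $U(\psi_{ki})-\langle m,\psi_{ki}\rangle+b_{ki}$. Then $V_k$ converges in distribution to $N(b,\Sigma)$. Its laws under $Q$ are tight. Along any subsequence on which they converge, the limit is at most $N(b,\Sigma)$ and the moments of order at most two converge.*

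*Proof.* By the first regularity condition,
$$\big|\mathsf E\,\mathrm e^{\mathrm i\{U(\psi)-\langle m,\psi\rangle\}}-\mathrm e^{-\|\psi\|_S^2/2}\big|\le\eta_k\quad\text{for }\|\psi\|_S\le1/\eta_k .$$
Lévy's continuity theorem gives the first claim. By the second condition, $\limsup\mathsf E\|V_k-b_k\|^2\le\operatorname{tr}\Sigma$, so $\|V_k\|^2$ is uniformly integrable. The rest follows because $Q$ is bounded by the underlying probability. ∎

### A.4 Proof of Theorem 1

Restrict everything to $\mathcal I$ and put $S=\mathscr R+\alpha$ and
$$z_j=S^{-1/2}\mu_j,\qquad b_j=S^{-1/2}(\hat\mu_j-\mu_j),\qquad\mathscr W=S^{-1/2}(\hat{\mathscr R}+\alpha)S^{-1/2}.\tag{10}$$
Let $l,L$ be the ends of the spectrum of $\mathscr W$. As a function of $S^{-1/2}X$, the classifier $\hat C_{\mathcal I}$ is the rule of Lemma 1 with $\Delta=\Delta_\alpha(\mathcal I)$ and $\hat\Delta=\hat\Delta(\mathcal I)$.

We claim that there is $\eta=\eta(p_*,\varepsilon)$ such that (8) holds with $p=(1-\varepsilon)\hat p(\mathcal I)$ whenever both samples are $\eta$-regular and $\hat p(\mathcal I)\ge p_*$. If not, take counterexamples with $\eta_k\to0$ and $\hat p\to p_\infty\ge p_*$. Choose orthonormal $v_{k1},\dots,v_{k4}$ whose span contains $b_0$, $b_1$ and two unit vectors with Rayleigh quotients within $1/k$ of $l$ and $L$.

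Apply Lemma 3 in each group to $\psi_{ki}=S^{-1/2}v_{ki}$. Along a subsequence the normalized $Q$-laws converge, with their first two moments, to probability measures bounded by $\gamma_4/p_\infty$. Before the limit, their means represent $b_0,b_1$, and their average covariance is the compression of $\mathscr W$ to the span. Thus $l,L,M$ converge to the corresponding quantities for the limit measures. By A.1 these satisfy (8) with $p=p_\infty$, a contradiction.

The theorem now follows from Lemmas 1 and 2, since $(1-\varepsilon)\mathrm e^{-1/2}\ge1/2$.

### A.5 Proof of Theorem 2

We work in $L^2(\mathcal I)$ and put $s=\sin(\pi p/2)$. Fix the complete cases of one group, at least $pn$ in number. Call $(m,R)$ *$\eta$-compatible* with them if they can be supplemented to a sample of size $n$ that is $\eta$-regular for $(m,R)$. All such supplements give the same $Q$-law of $U$.

**Lemma 4.** *There are $\eta_0>0$ and $A\ge1$, depending only on $p$, such that any two $\eta_0$-compatible pairs $(m,R)$ and $(m',R')$ satisfy*
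$$\|\psi\|_{S'}\le A\|\psi\|_S,\qquad|\langle m-m',\psi\rangle|\le A\|\psi\|_S\quad\text{for all }\psi .$$

*Proof.* By Lemma 3 with $d=1$ and Pólya's theorem, for small $\eta_0$ the distribution function of $\{U(\psi)-\langle m,\psi\rangle\}/\|\psi\|_S$ is within $p/16$ of $\Phi$ for every $\psi\ne0$. Let $2\bar\Phi(z)=p/8$. The $Q$-mass of $U(\psi)$ outside the interval $\langle m,\psi\rangle\pm z\|\psi\|_S$ is then at most $p/4$, and likewise for the primed pair. So the two intervals intersect.

The first interval has $Q$-mass at least $3p/4$. By the primed approximation this mass is at most $z\|\psi\|_S/\|\psi\|_{S'}+p/8$. Both claims follow. ∎

The next lemma extends (1) to explanations that involve an extra direction, in which the retained data look like independent noise. The direction $\psi$ is not allowed to use this coordinate.

**Lemma 5.** *Let $G$ be a measure on $\mathbb R^d$, $d\ge2$, of mass at least $p$. Suppose that $G\otimes\gamma_1\le N(b_i,\Sigma_i)$ for $i=1,2$, with $\Sigma_i$ nonsingular. Then there is $\psi\in\mathbb R^d\times\{0\}$ with $\psi_1=1$ and*
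$$\psi^{\mathsf T}\Sigma_i\psi\le s^{-2}\min\{\chi^{\mathsf T}\Sigma_i\chi:\chi\in\mathbb R^{d+1},\ \chi_1=1\},\qquad i=1,2 .$$

*Proof.* Let $f_i$ be the density of $N(b_i,\Sigma_i)$. The density of $G$ is almost everywhere at most
$$g_i(v)=\inf_uf_i(v,u)/\phi(u).$$
The logarithm of $f_i(v,u)/\phi(u)$ has the form $\beta u^2+\ell(v)u+q(v)$, with $\ell$ affine and $q$ quadratic. It is bounded below in $u$ for a set of $v$ of positive measure. So either $\beta>0$, or $\beta=0$ and $\ell\equiv0$. In both cases $\log g_i$ is a polynomial of degree at most two.

Since $g_i\phi\le f_i$, we have $a_i=\int g_i\in[p,1]$. Thus $g_i/a_i$ is a Gaussian density with a nonsingular covariance $H_i$. Comparing the decay of the two sides of $g_i\phi\le f_i$ gives $H_i\oplus1\preceq\Sigma_i$. Comparing their maxima gives $\det\Sigma_i\le a_i^{-2}\det H_i$. The eigenvalues of $\Sigma_i$ relative to $H_i\oplus1$ are thus at least one and have product at most $a_i^{-2}$. Hence
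$$\kappa(\Sigma_i,H_i\oplus1)\le a_i^{-2}.\tag{11}$$

Change coordinates in $\mathbb R^d$ so that $H_1=I$ and $H_2=\operatorname{diag}(\tau_1,\dots,\tau_d)$ with $\tau_1\le\dots\le\tau_d$, and put $\rho=\tau_d/\tau_1$. Multiplying one coordinate variance of $g_i/a_i$ by $a_i^{-2}$ produces a Gaussian density that is at least $g_i$. Do this in the first coordinate for $i=1$ and in the last for $i=2$. Both resulting distributions are bounded below by $G$, so Proposition 2 gives
$$\rho\le(\Lambda a_1^2)(\Lambda a_2^2),\qquad\Lambda=\cot^2(\pi p/4).$$
Each factor is at least one, because $\tan(\pi p/4)\le p\le a_i$. So there is $\vartheta\in[0,1]$ with $\rho^\vartheta\le\Lambda a_1^2$ and $\rho^{1-\vartheta}\le\Lambda a_2^2$.

Let $F_1=H_2^\vartheta\oplus\tau_1^\vartheta$ and $F_2=H_2^\vartheta\oplus\tau_1^{\vartheta-1}$. Then $\kappa(H_1\oplus1,F_1)=\rho^\vartheta$ and $\kappa(H_2\oplus1,F_2)=\rho^{1-\vartheta}$. With (11) this yields $\kappa(\Sigma_i,F_i)\le\Lambda$.

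Return to the original coordinates and let $\psi$ minimize $\chi^{\mathsf T}F_i\chi$ subject to $\chi_1=1$. The $F_i$ are block diagonal with the same first block, so $\psi$ does not depend on $i$ and has last coordinate zero. Apply (7) to $F_i$ in coordinates that make $\Sigma_i$ the identity, and use (1). ∎

We now show that, apart from a bounded number of directions, every direction is of the kind covered by Lemma 5. The energy increment argument is borrowed from the proof of Szemerédi's regularity lemma; see Tao (2006).

**Lemma 6.** *For every $\delta>0$ there are $\eta\in(0,\eta_0]$ and $d_0$, depending only on $p$ and $\delta$, with the following property. For any set of at least $pn$ complete cases and any $\nu\ne0$ there is a subspace $V$ of dimension at most $d_0$ such that any two $\eta$-compatible pairs $(m_1,R_1)$, $(m_2,R_2)$ admit $\psi\in V$ with*
$$\langle\nu,\psi\rangle=1,\qquad\|\psi\|_{S_i}\le(1+\delta)\sigma(S_i)/s,\quad i=1,2 .$$
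*Here $\sigma(S)=\min\{\|\chi\|_S:\langle\nu,\chi\rangle=1\}=1/\|S^{-1/2}\nu\|$.*

*Proof.* Suppose not. For each large $k$ take a counterexample with $\eta=1/k$ and $d_0=k$, and choose a compatible reference pair $(m^\circ,R^\circ)$. By translation assume $m^\circ=0$. Norms and orthogonality will refer to $\langle\cdot,\cdot\rangle_k=\langle\cdot,S^\circ\cdot\rangle$ unless stated otherwise. Rescale $\nu$ so that $\langle\nu,\psi\rangle=\langle e_{k1},\psi\rangle_k$ for a unit vector $e_{k1}$.

*Step 1: choice of coordinates.* A frame of length $d$ consists of an infinite set of indices $k$ and orthonormal vectors $e_{k1},\dots,e_{kd}$, beginning with the given $e_{k1}$, such that the $Q$-law of $\{U(e_{ki})\}_{i\le d}$ converges along this set. By Lemma 3 the limit is $f\gamma_d$ with $0\le f\le1$, and it has mass at least $p$. Call $\int f^2d\gamma_d\le1$ the energy of the frame.

An extension passes to an infinite subset of the indices and appends at least one vector. Extensions exist by tightness. If an extension has density $f'$, then $f$ is a conditional expectation of $f'$. The gain in energy is therefore $\|f'-f\|_2^2$.

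Start with a frame $\mathcal F_0$ of length one. Let $\mathcal F_r$ be an extension of $\mathcal F_{r-1}$ whose energy is within $1/r$ of the supremum over all such extensions. Then no extension of $\mathcal F_r$ gains more than $1/r$. Pass to a diagonal sequence $k_1<k_2<\cdots$, with $k_r$ an index of $\mathcal F_r$. For $k=k_r$ let $V_k$ be the span of the first $r$ vectors. Let $f_d$ be the limit density of the first $d$ coordinates.

*Step 2: all other directions are noise.* Suppose that, along a subsequence, $u_k$ are unit vectors with $\langle u_k,e_{ki}\rangle_k\to0$ for each $i$. We claim that for every $d$
$$\text{the $Q$-law of }\{U(e_{k1}),\dots,U(e_{kd}),U(u_k)\}\text{ converges to }(f_d\gamma_d)\otimes\gamma_1.\tag{12}$$
Let $f'\gamma_{d+1}$ be a subsequential limit and let $r\ge d$. Orthonormalizing $u_k$ against the vectors of $\mathcal F_r$ changes it by $o(1)$ in norm, and so changes $U(u_k)$ by $o(1)$ in probability. Along a further subsequence this produces an extension of $\mathcal F_r$. Taking conditional expectations given the first $d$ coordinates and the last one, we obtain $\|f'-f_d\|_2^2\le1/r$. As $r$ is arbitrary, (12) follows.

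*Step 3: contradiction.* Since $\dim V_k\le k$, there are two compatible pairs for which no $\psi\in V_k$ has the required properties. We treat both in the same way, denoting either operator by $S_k$, and pass to subsequences when needed.

Let $\chi_k$ attain $\sigma(S_k)$. By Lemma 4, $\chi_k$ is bounded and $\sigma(S_k)\in[A^{-1},A]$. We may assume that $\sigma(S_k)\to\sigma_\infty$ and $\langle\chi_k,e_{ki}\rangle_k\to v_i$ for all $i$, where $\sum v_i^2<\infty$. Choose $d_k\to\infty$ so slowly that
$$\sum_{i\le d_k}\{\langle\chi_k,e_{ki}\rangle_k-v_i\}^2\to0 .$$
The component of $\chi_k$ orthogonal to $e_{k1},\dots,e_{kd_k}$ is a multiple of a unit vector $u_k$ orthogonal to these vectors.

Fix $d\ge2$, the same for both pairs, with $\sum_{i>d}v_i^2$ small. By Lemma 4 we can choose it so that, for large $k$, deleting the coordinates $d<i\le d_k$ from $\chi_k$ increases its $S_k$-norm by a factor of at most $1+\delta/2$.

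By Lemma 4 again, we may assume that the $S_k$-Gram matrix of $e_{k1},\dots,e_{kd},u_k$ converges to a nonsingular $\Sigma$, and that the means of these coordinates under the compatible pair converge to some $b$. The truncated $\chi_k$ show that
$$\min_{\chi_1=1}\chi^{\mathsf T}\Sigma\chi\le(1+\delta/2)^2\sigma_\infty^2 .$$
Lemma 3 and (12) give $(f_d\gamma_d)\otimes\gamma_1\le N(b,\Sigma)$.

The left side is the same for both pairs, although their vectors $u_k$ differ. Let $\psi$ be given by Lemma 5 and put $\psi^{(k)}=\sum_{i\le d}\psi_ie_{ki}\in V_k$. Then $\langle\nu,\psi^{(k)}\rangle=1$ and $\lim\|\psi^{(k)}\|_{S_k}\le(1+\delta/2)\sigma_\infty/s$ for both pairs. This contradicts their choice. ∎

*Construction of the classifier.* Choose $\delta$ with $(1+\delta)^{-4}>1-\varepsilon$ and take $\eta$ from Lemma 6. Call a model $\theta=(m_0,m_1,R)$ compatible if $(m_j,R)$ is $\eta$-compatible with the complete cases of group $j$, for $j=0,1$. By Lemma 2, with the stated probability the true model is compatible for all choices of the observation sets. It suffices to find one rule that satisfies (4) under every compatible model.

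Fix a compatible $\theta^\circ$ and put $\nu=m_1^\circ-m_0^\circ$ and $\bar m=(m_0^\circ+m_1^\circ)/2$. By Lemma 4, every compatible model satisfies $\|S^{-1/2}\nu\|\ge\Delta_\alpha-2A$, where $\Delta_\alpha$ is its own regularized distance. If $\nu=0$, then (4) is trivial for large $K$. Otherwise apply Lemma 6 to group 0.

The norms $\|\cdot\|_S/\sigma(S)$ on $V$ lie within a factor $A^2$ of one of them. So the compatible models can be split into at most $N=N(p,\delta)$ cells, within each of which these norms differ by a factor of at most $1+\delta$. Apply Lemma 6 to representatives of the cells $a$ and $b$. This gives $\psi_{ab}=\psi_{ba}$ with $\langle\nu,\psi_{ab}\rangle=1$ and
$$\|\psi_{ab}\|_S\le(1+\delta)^2\sigma(S)/s$$
for every model in cell $a$ and every $b$. We combine these directions in the usual manner of tests between unions of hypotheses (compare Goldenshluger et al., 2015):
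$$C(X)=1\quad\text{if and only if}\quad\max_a\min_b\,\langle X-\bar m,\psi_{ab}\rangle>0 .$$

Let $\theta$ lie in cell $a$. By the symmetry $\psi_{ab}=\psi_{ba}$, an error in either group requires one of the at most $N$ scores $\langle X-\bar m,\psi_{ab}\rangle$ to be on the wrong side of zero. In group $j$ such a score has standard deviation at most $\|\psi_{ab}\|_S$. By Lemma 4 its mean is within $A\|\psi_{ab}\|_S$ of $j-1/2$. Its mean, taken with the correct sign and divided by $\|\psi_{ab}\|_S$, is therefore at least
$$\frac1{2\|\psi_{ab}\|_S}-A\ \ge\ z:=\frac{s\Delta_\alpha}{2(1+\delta)^2}-2A .$$

We may replace $\bar m$ and $\psi_{ab}$ by elements of a fixed countable dense set, at the cost of replacing $z$ by $z-1$. Indeed, over the compatible models the means are bounded and the norms $\|\cdot\|_S$ are uniformly equivalent to the $L^2$ norm. The error is then at most $N\exp\{-(z-1)_+^2/2\}$. This implies (4) with $K$ depending only on $p$ and $\varepsilon$.

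Finally, enumerate the countably many rules of this form and let $\tilde C_{\mathcal I}$ be the first that satisfies (4) under all compatible models. Define it arbitrarily if $\hat p(\mathcal I)<p$. The set of data for which a given rule fails is a projection of a Borel set, so this choice is universally measurable.

### A.6 Proof of Theorem 3

Use the notation (10), write $\Delta_\alpha=\Delta_{\alpha_n}(\mathcal I)\to\infty$, and let $u=S^{-1/2}\mu/\Delta_\alpha$, a unit vector. By A.4, the quantities $1/l$, $L$ and $M$ are $O_P(1)$. It suffices to show that $\|\mathscr Wu-u\|=o_P(1)$. Then $\hat\nu/\Delta_\alpha$ and $\mathscr W^{-1}\hat\nu/\Delta_\alpha$ both equal $u+o_P(1)$, so $w=\{1+o_P(1)\}\Delta_\alpha$ in (9).

Fix a group and let $\omega_i$ indicate that $i\in J_j$. Let $Z_i$ and $\mathscr A$ be as in Lemma 2, now on $\mathcal I$. The contribution of the group to $2(\mathscr Wu-u)$ is
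$$\frac n{|J_j|}\Big[\frac1n\sum_i\omega_i\{Z_i\langle Z_i,u\rangle-\mathscr Au\}-b_j\,\frac1n\sum_i\omega_i\langle Z_i,u\rangle\Big].$$
The two averages have variances at most $3\operatorname{df}(\alpha_n)/n$ and $1/n$. It remains to show that their expectations tend to zero.

Let $\zeta_k$ be the standardized principal component scores on $\mathcal I$, with eigenvalues $\lambda_k>0$ and eigenfunctions $\varphi_k$. Given $\delta>0$, choose $r$ so that $f=\mathsf E(\omega\mid\zeta_1,\dots,\zeta_r)$ is within $\delta$ of $\mathsf E(\omega\mid X|_{\mathcal I})$ in $L^2$. For each $k$,
$$\operatorname{cov}(\langle Z,u\rangle,\zeta_k)=\frac{\lambda_k^{1/2}\langle\mu,\varphi_k\rangle}{(\lambda_k+\alpha_n)\Delta_\alpha}\to0 .$$
Hence $\langle Z,u\rangle=Y+Y'$, where $Y'$ is its projection on $\zeta_1,\dots,\zeta_r$, $\|Y'\|_2\to0$, and $Y$ is independent of these scores.

For a unit vector $v$, both $Y$ and $\langle Z,v\rangle Y$ are uncorrelated with $f$. The variance of a product of two centred jointly Gaussian variables is at most twice the product of their variances. So both expectations have norm at most $\sqrt2(\delta+\|Y'\|_2)$. Since $\delta$ is arbitrary, the proof is complete.

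### A.7 Proof of Theorem 4

*Upper bounds.* Fix $t$ with $p(t)>0$ and take $\alpha=1/n$. In every model of the class, $\hat p([0,t])\to p(t)$ almost surely and $\Delta_\alpha([0,t])\to\Delta([0,t])\ge D(t)$. Theorem 1 with $\varepsilon\to0$ gives
$$\mathcal E(p,D)\le11\exp\{-p(t)^2D(t)^2/8\}.$$
Since $p(t)\ge(2/\pi)\sin\{\pi p(t)/2\}$, the upper bound in (5) follows.

Theorem 2 with any $p'<p(t)$ gives
$$\mathcal E(p,aD)\le K\exp\{-(1-\varepsilon)\sin^2(\pi p'/2)\,a^2D(t)^2/8\},$$
where $K$ does not depend on $a$. Let $a\to\infty$, then $p'\uparrow p(t)$ and $\varepsilon\to0$, and optimize over $t$. This proves the upper half of (6). The lower half follows from the lower bound in (5), to which we turn. Assume $\Gamma<\infty$.

*The models.* Define $h\ge2$ by $2h-8/h=\Gamma$ and put $\delta=4/h^2\le1$, so that $2h(1-\delta)=\Gamma$. Let
$$u(t)=\cot^2\{\pi p(t)/2\}\in[0,\infty].$$
Let $\xi$ be standard normal and $B$ an independent Brownian motion. For $1-\delta<|\lambda|<1$ put $W(u)=B(u)+\lambda\xi u$ and, in group $j$,
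$$X(t)=(2j-1)h+\xi+\frac{W\{u(t)\}}{1+u(t)}.$$
The last term is read as $\lambda\xi$ when $u(t)=\infty$. This is a continuous Gaussian process whose covariance does not depend on $j$.

If $p(t)>0$, the variables $X(0)$ and $W\{u(t)\}$ are mean square limits of linear functionals of $X$ on $[0,t]$. The residual of $X(0)$ after regression on $W\{u(t)\}$ has mean difference $2h$ and variance $1/\{1+\lambda^2u(t)\}$. Hence
$$\Delta([0,t])\ge2h|\lambda|\{1+u(t)\}^{1/2}\ge\frac{\Gamma}{\sin\{\pi p(t)/2\}}\ge D(t).$$
If $p(t)=0$, the first inequality at earlier times and the continuity of $p$ give $\Delta([0,t])=\infty$.

*The mechanisms.* We make the law of the fragments free of $\lambda$. The construction is related to the maximal agreement couplings of Brownian motions with different drifts in Ernst et al. (2019).

Given $\xi=y\ne0$, take an exponential time with rate $r=(1-\lambda^2)y^2/2$, independent of $B$. Let $g$ be the last zero of $W$ before this time, and let
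$$T=\max\{t\in[0,1]:u(t)\le g\}.$$
For Brownian motion with drift $\beta$ started at $x$, the hitting time of zero has Laplace transform $\exp\{-\beta x-|x|(\beta^2+2r)^{1/2}\}$ at $r$ (Karatzas and Shreve, 1991, Section 3.5). By the Markov property, the conditional probability of $g>u$, given $\xi=y$ and the path of $W$ up to $u$, is
$$\exp\{-ru-\lambda yW(u)-|yW(u)|\}.$$
This path has density $\exp\{\lambda yW(u)-\lambda^2y^2u/2\}$ with respect to Wiener measure. So for every bounded functional $F$ of the path up to $u$,
$$\mathsf E\{F(W)1_{\{g>u\}}\mid\xi=y\}=\mathsf E\big[F(B)\exp\{-|yB(u)|-y^2u/2\}\big].\tag{13}$$

The right side does not depend on $\lambda$. The events $E\cap\{g>u\}$, with $E$ determined by the path up to $u$, form a $\pi$-system. It generates the $\sigma$-field of $g$ and the stopped path, because $W(u\wedge g)=W(u)1_{\{g>u\}}$. Hence the law of the fragment $(T,X|_{[0,T]})$ does not depend on $\lambda$.

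With $F=1$, (13) equals $2\bar\Phi(|y|u^{1/2})$. Averaging over $y$ gives
$$P(g>u)=(2/\pi)\arctan u^{-1/2}.$$
Thus $P(T\ge t)=P\{g\ge u(t)\}=p(t)$, and all these models belong to $\mathcal M(p,D)$.

*The Bayes error.* Let $\lambda$ be uniform on $\{1-\delta<|\lambda|<1\}$. The training data are independent of $\lambda$, and hence of the new curve and its label. The new curve is a fixed function of $Y=(2j-1)h+\xi$, $V=\lambda\xi$ and $B$, and $B$ is independent of $(j,Y,V)$. So the average error of any trained classifier is at least $\frac12\int\min(f_0,f_1)$, where $f_j$ is the density of $(Y,V)$ in group $j$.

For $0<y<h$, put $x_0=h+y$ and $x_1=h-y$. Then
$$f_j(y,v)=\frac{\phi(x_j)}{2\delta x_j}\,1_{\{(1-\delta)x_j<|v|<x_j\}}.$$
Both densities are positive on a set of $v$ of length $2\{\delta(h+y)-2y\}_+$, and $f_0$ is the smaller there. Hence
$$\int\min(f_0,f_1)\,dv=\phi(h+y)\Big\{1-\frac{2y}{\delta(h+y)}\Big\}_+\ge\phi(h+y)(1-hy/2)_+ .$$
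The last expression vanishes for $y\ge h$. By symmetry in $y$, the average error is at least
$$\int_0^\infty\phi(h+y)(1-hy/2)\,dy=\bar\Phi(h)-\frac h2\int_0^\infty\bar\Phi(h+y)\,dy\ge\frac12\bar\Phi(h),$$
where we used $\bar\Phi(h+y)\le\mathrm e^{-hy}\bar\Phi(h)$.

The hazard $\phi/\bar\Phi$ is at most $h+1/h$ on $[\Gamma/2,h]$, an interval of length $4/h$. Thus $\bar\Phi(h)\ge\mathrm e^{-5}\bar\Phi(\Gamma/2)$. The bound holds for every $n$, and $2\mathrm e^5<300$. The reverse Fatou lemma, applied to the average over $\lambda$, completes the proof of (5).

### A.8 Proof of Proposition 3

Fix $\mathcal I\in\mathcal D$ and put $\ell=\log\{\mathrm e/\hat p(\mathcal I)\}$. By A.4, inequality (8) holds with $p=0.9\,\hat p(\mathcal I)$. Together with $\log L\le L/2$, it gives $M\le2\ell$ and $L\le2+4\log(1/p)\le4\ell$. Hence
$$\hat\Delta(\mathcal I)\ge\frac{\|\hat\nu\|}{2\ell^{1/2}}\ge\frac{\Delta_\alpha(\mathcal I)}{2\ell^{1/2}}-\sqrt2 .$$
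Since $(x-\sqrt2)_+^2\ge x^2/2-2$ for $x\ge0$,
$$\hat p(\hat{\mathcal I})^2\hat\Delta(\hat{\mathcal I})^2\ge\hat p(\mathcal I)^2\hat\Delta(\mathcal I)^2\ge\frac{\hat p(\mathcal I)^2\Delta_\alpha(\mathcal I)^2}{8\ell}-2 .$$
Insert this in (3) for $\hat{\mathcal I}$ and use $11\mathrm e^{1/16}<12$.
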